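# Sharp Worst-Case Rates for Euler Integration of the Generalized Momentum ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Orvieto, Daneshmand, Hofmann and Smith proved that the explicit and semi-implicit Euler discretizations of a three-parameter momentum ODE can both accelerate. We sharpen their convergence theorem in two ways. First, we give a closed-form rate valid at every condition number $\kappa$. On their parameter range it improves their exponent by a factor of at least $10/3$ and is within a factor $3/2$ of the true exponent. It is exact on an explicit region, which contains the optimal triple momentum method. Second, for accelerated tunings off the boundary of the acceleration region, we determine the worst-case rate with error $O(1/\kappa)$, where the known error was $o(\kappa^{-1/2})$. For Nesterov's method, the worst-case number of iterations per factor $e$ of distance is
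$$\tfrac32\,\kappa^{1/2}-12^{-1/2}\,\kappa^{1/4}-108^{-1/4}\,\pi\Gamma\,\kappa^{1/8}+O(1),$$
where $\Gamma\in[0.19,0.192]$ is the value of an extremal problem for cosine polynomials. No multiplier with bounded memory can certify the third term.

## 1 Introduction

Momentum methods add a multiple of the previous displacement to a gradient step. Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly-convex, with minimizer $x^*$ and $\kappa=L/\mu>1$. The standard methods with constant coefficients have the form
$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-(M+N)\nabla f(x_k)+\beta M\nabla f(x_{k-1}).\tag{GM}$$
The choice $M=0$ is Heavy-ball, which does not accelerate on this function class (Goujaud et al., 2023). The choice $M=s$, $N=\beta s$ is Nesterov's method (NAG) with step-size $s$.

**Euler integrators of a momentum ODE.** Zhang et al. (2021) derived (GM) from the system
$$\dot X=-m\nabla f(X)-nV,\qquad \dot V=\nabla f(X)-qV.\tag{GM-ODE}$$
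Its semi-implicit Euler discretization with step $\sqrt s$ is
$$x_{k+1}=x_k-m\sqrt s\,\nabla f(x_k)-n\sqrt s\,v_k,\qquad v_{k+1}=(1-q\sqrt s)v_k+\sqrt s\,\nabla f(x_{k+1}).\tag{SIE}$$
Eliminating $v$ gives (GM) with
$$M=m\sqrt s,\qquad N=ns,\qquad \delta=q\sqrt s,\qquad\beta=1-\delta .$$
Their main result (Theorem 3 there) assumes
$$0<N\le M\le \frac1{2L},\qquad 0<\delta\le\frac12,\tag{1}$$
and gives $f(x_k)-f(x^*)=O((1+\gamma_2\sqrt s)^{-k})$, where
$$\gamma_2\sqrt s=\frac15\min\Big(\frac{\mu N}{\delta},\frac{\delta}{1+\delta^2/(NL)}\Big).$$
Fu and Tan (2023) gave further sufficient conditions for acceleration, without aiming at sharp constants.

**Sharper certificates.** Integral quadratic constraints (Lessard et al., 2016) have produced better rates for particular tunings. The triple momentum method contracts distances by $1-\kappa^{-1/2}$ per step (Van Scoy et al., 2018), which is optimal (Drori and Taylor, 2022). For standard NAG, Gannot (2022) proved a factor $1-\frac23\kappa^{-1/2}+o(\kappa^{-1/2})$. The exponent here is one third of the damping, as it is in continuous time (Aujol et al., 2022; Dobson et al., 2023).

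**Exact rates.** Two recent papers are closest to ours. Pokutta and Stellato (2026) express the exact rate of standard NAG as an infinite linear program over mixtures of spirals. They show that Gannot's leading constant is sharp, find that his bound is not exact at finite $\kappa$, and rule out a formula by radicals.

Pasechnyuk-Vilensky and Takáč (2026) extend this characterization to all stationary linear methods. In our notation, their Theorem 2.6 says that for $\delta=\theta/\sqrt\kappa$, $N<2M$ and $L(2M+N)<4$, the worst-case factor is
$$1-\min(\theta/3,c_Q)\,\kappa^{-1/2}+o(\kappa^{-1/2}),\tag{2}$$
where $c_Q$ is the corresponding constant on quadratics. They also show that acceleration fails if $N/M$ tends to a limit above $2$. (Our comparison is with the results stated in their first four sections. We have not seen their later section on finite condition numbers.)

**Our contribution.** We replace the theorem of Zhang et al. by a closed-form bound that needs neither (1) nor a large $\kappa$. We then reduce the error in (2) to $O(1/\kappa)$, with matching upper and lower bounds. This determines the number of iterations per digit up to a bounded additive error, where (2) leaves an error $o(\sqrt\kappa)$.

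## 2 Summary of the results

Throughout, $M,N>0$ and $0\le\beta<1$. Since $n>0$, choosing $v_0$ amounts to choosing $x_1$. The *worst-case rate* $\rho_\star$ is the infimum of all $\rho>0$ for which some $C$ satisfies
$$\|x_k-x^*\|\le C\rho^k\big(\|x_0-x^*\|+\|x_1-x^*\|\big)$$
for every $k$, dimension, initialization and $L$-smooth $\mu$-strongly-convex $f$. The worst-case factor for $f(x_k)-f(x^*)$ is then $\rho_\star^2$.

On a quadratic with curvature $\lambda$, (GM) has characteristic polynomial
$$p_\lambda(z)=(z-1)(z-\beta)+\lambda\big((M+N)z-\beta M\big).$$
A real monic quadratic $p$ has both roots in $|z|<\rho$ if and only if
$$p(0)<\rho^2,\qquad p(\rho)>0,\qquad p(-\rho)>0.\tag{3}$$
These conditions are affine in $\lambda$. Hence the worst rate on quadratics, $\rho_Q\le\rho_\star$, is the largest modulus among the four roots of $p_\mu$ and $p_L$. In particular, $\rho_Q<1$ if and only if $L((1+\beta)M+N)<2(1+\beta)$.

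Theorem 3 states that
$$\rho_\star\le\max\Big\{\rho_Q,\ \sqrt[3]{\beta(1-\mu M)},\ \frac NM-\beta\Big\}$$
whenever the right side is below $1$. Corollary 5 transfers this to explicit Euler.

Theorem 6 treats the scaling in (2). With strong damping, $\rho_\star=\rho_Q$ exactly for large $\kappa$. With weak damping, $-\log\rho_\star$ contains two further terms, of orders $\kappa^{-3/4}$ and $\kappa^{-7/8}$, and we identify both coefficients. Proposition 8 shows that a multiplier certifying the last term must compare iterates at least of order $\kappa^{3/8}$ steps apart.

## 3 Frequency-domain analysis

We use one criterion for each direction. Neither is new in substance. The first is a rate-weighted Zames–Falb test (Zames and Falb, 1968; Boczar et al., 2015). The second is the spiral construction of Pokutta and Stellato (2026). Versions of both appear in Theorem 4.7 of Pasechnyuk-Vilensky and Takáč (2026). Appendix A proves them in the form we need.

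Fix $\rho\in(0,1)$, and for $z=\rho e^{i\omega}$ put
$$J=p_L(z)\overline{p_\mu(z)}.$$
A *$\rho$-multiplier* is a finite sum $\Pi(z)=w_\infty+\sum_{j\in\mathbb Z}w_j(1-z^j)$ with nonnegative weights such that
$$w_\infty+\sum_jw_j(1-\rho^{2j})\ge0 .$$
The weight $w_j$ belongs to the convexity inequality between iterates $j$ steps apart, and $w_\infty$ to a comparison with $x^*$. Taking $w_{-1}=\rho^2$ and $w_\infty=1-\rho^2$ gives the *lag-one multiplier*, which equals $1-\bar z$ on $|z|=\rho$.

> **Lemma 1 (Upper bounds).** Suppose that the roots of $p_\mu$ lie in $|z|<\rho$ and that some $\rho$-multiplier satisfies $\operatorname{Re}(\Pi J)>0$ on $|z|=\rho$. Then $\rho_\star\le\rho$.

> **Lemma 2 (Lower bounds).** Let $\nu$ be a probability measure on a compact set of angles where $\operatorname{Re}J<0$, and let $\psi=\operatorname{Im}J/\operatorname{Re}J$. Suppose that for some $\zeta\in[0,1]$ and all $j\in\mathbb Z$,
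> $$\varphi_j:=\int(\cos j\omega-\psi\sin j\omega)\,d\nu\ \le\ R_j:=(1-\zeta)\rho^j+\zeta\rho^{-j}.\tag{4}$$
> Then $\rho_\star\ge\rho$.

## 4 Discretization and convergence rates

### 4.1 Semi-implicit Euler is nearly as fast as on quadratics

> **Theorem 3 (Convergence of SIE).** Let $m,n>0$ and $0<q\sqrt s\le1$. Put $b=\beta(1-\mu M)$ and
> $$\bar\rho=\max\Big\{\rho_Q,\ \sqrt[3]{b},\ \frac NM-\beta\Big\}.$$
> If $\bar\rho<1$, then $\rho_Q\le\rho_\star\le\bar\rho$. In particular, $f(x_k)-f(x^*)=O(\rho^{2k})$ for every $\rho>\bar\rho$, and the rate is exact whenever the first entry attains the maximum.

*Proof sketch.* We apply Lemma 1 with the lag-one multiplier. Its condition is affine in $L$, so we may increase $L$ until $p_L$ has a root at $\pm\rho$. The condition then factors, and only the sign of a quadratic remains to be checked. The full proof is in Appendix B.

**Comparison with the earlier rate.**

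> **Corollary 4.** If $\rho_Q<1$ and $N/M-\beta\le\rho_Q^{2/3}$, then
> $$\rho_Q\le\rho_\star\le\rho_Q^{2/3}.$$
> This holds in particular under (1), and in that case
> $$-\log\rho_\star^2\ \ge\ \min\Big(\frac{2\mu N}\delta,\frac{2\delta}3\Big)\ \ge\ \frac{10}3\gamma_2\sqrt s .$$

*Proof.* The number $b$ is the product of the roots of $p_\mu$, so $b\le\rho_Q^2$. This gives the first claim.

Under (1) we have $N/M-\beta\le\frac12<4^{-1/3}\le\sqrt[3]b\le e^{-\delta/3}$. Let $\lambda\in[\mu,L]$. Nonreal roots of $p_\lambda$ have modulus at most $\sqrt\beta\le e^{-\delta/2}$. Real roots are positive, because their sum and product are. Moreover,
$$p_\lambda(1-x)=x^2-\big(\delta+\lambda(M+N)\big)x+\lambda(N+\delta M).\tag{5}$$
The smaller real root $x$ is at least the product of the roots divided by their sum. Therefore
$$x\ge\frac{\lambda N+\delta\lambda M}{\delta+2\lambda M}\ge\min\Big(\frac{\mu N}\delta,\frac\delta2\Big).$$
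It follows that $-\log\bar\rho\ge\min(\mu N/\delta,\delta/3)$. ∎

**From Theorem 3 to a rate for every NAG tuning.** For NAG, $N/M-\beta=0$. Hence $\rho_\star\le\rho_Q^{2/3}$ for every step-size and every momentum $\beta\in(0,1)$ with $\rho_Q<1$. By (2), the exponent $2/3$ cannot be increased.

**From Theorem 3 to the optimal rate.** Let $\varrho=1-\kappa^{-1/2}$, and take $M=1/L$, $\beta=\varrho^2/(2-\varrho)$ and $N=(\beta+\varrho)/L$. This is the triple momentum method. Here $p_L=z(z+\varrho)$ and $p_\mu=(z-\varrho)(z-\varrho^2)$, so all three entries of $\bar\rho$ equal $\varrho$.

**From Theorem 3 to a rate for QHM.** In the normalization of Zhang et al., quasi-hyperbolic momentum with weight $a\in(0,1)$ has $M=(1-a)s$ and $N=as$. For this method,
$$\bar\rho=\max\Big\{\rho_Q,\ \sqrt[3]{\beta(1-(1-a)\mu s)},\ \frac a{1-a}-\beta\Big\}.$$
Their restrictions $a\le1/2$, $s\le1/(4L)$ and $\kappa\ge9$ are not needed.

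### 4.2 Explicit Euler obeys the same bounds

Explicit Euler (EE) uses $\nabla f(x_k)$ in place of $\nabla f(x_{k+1})$ in (SIE).

> **Corollary 5 (Convergence of EE).** Let $\beta=1-q\sqrt s\in(0,1)$ and $0<ns<\beta m\sqrt s$. Then Theorem 3, and Theorem 6 below, hold for EE with $N=ns/\beta$ and $M=m\sqrt s-ns/\beta$.

*Proof.* Eliminating $v$ gives (GM) with these coefficients, as in Lemma 2 of Zhang et al. Both theorems depend only on (GM). ∎

## 5 Behaviour of the exact rate

**A universal constant.** Let $W(t)=(t-1/t)^2$ and define
$$\Gamma=\sup\Big\{\sum_{\ell\ge1}\ell a_\ell:\ a_\ell\ge0,\ \ \sum_{\ell\ge1}a_\ell(1-\cos2\pi\ell t)\le W(t)\ \text{ for all }t>0\Big\},\tag{6}$$
where the supremum is over finitely supported sequences. Lemma 9 shows that $0.19\le\Gamma\le0.192$.

> **Theorem 6 (The rate up to $O(1/\kappa)$).** Let $\delta=\theta/\sqrt\kappa$, and let $(\theta,LM,LN)$ range over a compact subset $\mathcal K$ of the region
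> $$\theta>0,\qquad 0<N<2M,\qquad L(2M+N)<4 .$$
> The following hold uniformly on $\mathcal K$ as $\kappa\to\infty$.
>
> **(a)** Suppose $2\theta^2<9LN$ on $\mathcal K$. Put
> $$h=\frac MN-\frac12,\qquad \omega_0=\Big(\frac{\delta(9\mu N-2\delta^2)}{27h}\Big)^{1/4}\asymp\kappa^{-3/8}.$$
> Then
> $$-\log\rho_\star=\frac\delta3+\frac{2h}3\,\omega_0^2+\frac{2\pi\Gamma}9\,h\delta\omega_0+O(1/\kappa).\tag{7}$$
>
> **(b)** Suppose $2\theta^2\ge9LN$ on $\mathcal K$. Then $\rho_\star=\rho_Q+O(1/\kappa)$. If the inequality is strict on $\mathcal K$, then $\rho_\star=\rho_Q$ for all large $\kappa$.

*Proof sketch.* The first two terms of (7) come from a spiral that turns by $\omega_0$ per step. Near each full turn this spiral violates convexity, so it must be mixed with spirals of other frequencies $t\omega_0$. Such a component raises the decay exponent in proportion to $W(t)$, and it helps at the $\ell$-th turn in proportion to $1-\cos2\pi\ell t$. Problem (6) is dual to finding the cheapest admissible mixture.

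Near-optimizers of (6) give a multiplier for Lemma 1. An optimal dual measure defines an infinitely divisible law of frequencies for Lemma 2. The full proof is in Appendix C.

> **Corollary 7 (Standard NAG).** For $s=1/L$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$,
> $$-\log\rho_\star=\frac23\kappa^{-1/2}+\frac2{9\sqrt3}\kappa^{-3/4}+\frac{2\pi\Gamma}9\Big(\frac4{27}\Big)^{1/4}\kappa^{-7/8}+O(\kappa^{-1}).$$

*Proof.* Up to factors $1+O(\kappa^{-1/2})$, we have $\theta=2$, $LM=LN=1$, $h=\frac12$ and $\omega_0^4=\frac4{27}\kappa^{-3/2}$. Substitute these into (7). ∎

Taking the reciprocal gives the formula in the abstract.

**The third term requires long memory.**

> **Proposition 8.** In the setting of Theorem 6(a), let $r_1=\delta/3+2h\omega_0^2/3$. The supremum of the exponents $-\log\rho$ that Lemma 1 certifies with the lag-one multiplier is $r_1+O(1/\kappa)$. The same holds if all multipliers with $w_j=0$ for integers $|j|>\pi/(2\omega_0)$ are allowed.

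Pokutta and Stellato observed a gap between the lag-one bound and the true rate. Proposition 8 shows that this gap is asymptotic to the third term of (7).

## 6 Conclusion

On the parameter range of Zhang et al., and well beyond it, nonquadratic objectives slow the Euler integrators of GM-ODE by a factor of at most $3/2$. In the accelerated scaling, the slowdown is now determined up to a bounded number of iterations per digit. We do not know a closed form for $\Gamma$. The expansion does not cover $N/M\to0$, $N/M\to2$ or $L(2M+N)\to4$, although Theorem 3 still applies there whenever $\bar\rho<1$.

# Appendix: Proofs

## A Proofs for Section 3

To a triple $(x_i,g_i,f_i)$ associate
$$u_i=g_i-\mu x_i,\qquad y_i=Lx_i-g_i,\qquad H_i=(L-\mu)\Big(f_i-\frac\mu2\|x_i\|^2\Big)-\frac12\|u_i\|^2 .$$
This change of variables is invertible. In these variables, Theorem 4 of Taylor et al. (2017) states the following. Finitely many triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ are the points, gradients and values of an $L$-smooth $\mu$-strongly-convex function if and only if
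$$\langle u_i,y_i-y_j\rangle\ge H_i-H_j\qquad\text{for all }i,j.\tag{8}$$
We normalize $x^*=0$ and $f(0)=0$. The inequalities involving the minimizer then read $0\le H_i\le\langle u_i,y_i\rangle$.

**Proof of Lemma 1.** All sequences below vanish for $k<0$. Put $\|x\|_\rho^2=\sum_k\rho^{-2k}\|x_k\|^2$ and $\hat x(z)=\sum_kx_kz^{-k}$. For an arbitrary sequence $x$, let $g_k=\nabla f(x_k)$ and
$$(T_fx)_k=x_k-(1+\beta)x_{k-1}+\beta x_{k-2}+(M+N)g_{k-1}-\beta Mg_{k-2}.$$

First assume $\|x\|_\rho<\infty$. By (8),
$$\sum_{k\in\mathbb Z}\rho^{-2k}\Big(w_\infty\langle u_k,y_k\rangle+\sum_jw_j\langle u_k,y_k-y_{k+j}\rangle\Big)\ge\Big(w_\infty+\sum_jw_j(1-\rho^{2j})\Big)\sum_k\rho^{-2k}H_k\ge0 .$$
By Parseval's identity, this says $\int\operatorname{Re}(\Pi\,\hat u^*\hat y)\,d\omega\ge0$. We also have
$$p_\mu\hat y+p_L\hat u=(L-\mu)z^2\,\widehat{T_fx}.$$
Substitute for $\hat y$. Since $\operatorname{Re}(\Pi p_L/p_\mu)$ has a positive minimum on the circle, Cauchy–Schwarz gives $\|u\|_\rho\le C\|T_fx\|_\rho$. A bound of the same form follows for $y$, and so
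$$\|x\|_\rho\le C_0\|T_fx\|_\rho,\tag{9}$$
with $C_0$ independent of $f$ and $d$.

We remove the assumption $\|x\|_\rho<\infty$ by the homotopy argument of Megretski and Rantzer (1997). Let $T_t$ be the operator of $(1-t)\frac\mu2\|\cdot\|^2+tf$, for $t\in[0,1]$. It is a causal bijection on sequences, with causal inverse. Call $t$ *good* if $\|T_tx\|_\rho<\infty$ implies $\|x\|_\rho<\infty$. The assumption on $p_\mu$ makes $0$ good.

Let $t$ be good, and let $\|\cdot\|_{\rho,K}$ be the norm truncated at index $K$. Apply (9) to the preimage of the truncation of $T_tx$. This gives, for every $x$ and $t'$,
$$\|x\|_{\rho,K}\le C_0\|T_tx\|_{\rho,K}\le C_0\|T_{t'}x\|_{\rho,K}+C_1|t-t'|\,\|x\|_{\rho,K},$$
with $C_1$ independent of $t$, $t'$ and $K$. Hence every $t'$ within $1/(2C_1)$ of $t$ is good, and therefore $1$ is good.

For a trajectory of (GM), $T_fx$ is supported on $\{0,1\}$ and has norm $O(\|x_0\|+\|x_1\|)$. Now (9) proves the lemma. ∎

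**Proof of Lemma 2.** In the real Hilbert space $L^2(\nu;\mathbb C)$, set
$$y_k=\frac{p_L(z)z^k}{\sqrt{-\operatorname{Re}J}},\qquad u_k=-\frac{p_\mu(z)z^k}{\sqrt{-\operatorname{Re}J}},\qquad H_k=(1-\zeta)\rho^{2k}.$$
Then $\langle u_k,y_{k+j}\rangle=\rho^{2k+j}\varphi_j$ and $\varphi_0=1$. Thus (8) for the pair $(k,k+j)$ is exactly (4), and $0\le H_k\le\langle u_k,y_k\rangle$.

The corresponding $x_k$ and $g_k$ satisfy (GM), because $p_\mu(z)y_k+p_L(z)u_k=0$. Also $\|x_k\|=\rho^k\|x_0\|$, and $x_0\ne0$ because $\langle u_0,y_0\rangle>0$.

For any horizon, the data up to that horizon span a finite-dimensional space. There they are interpolated, together with the zero triple, by an admissible $f$. So no rate below $\rho$ holds with a uniform constant. ∎

## B Proof for Theorem 3

Fix $\rho\in(\bar\rho,1)$. On $|z|=\rho$, put
$$F_\lambda=\operatorname{Re}\big[(1-\bar z)p_\lambda(z)\overline{p_\mu(z)}\big].$$
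By Lemma 1, it suffices to prove $F_L>0$.

**Reduction to an extreme curvature.** The values of $\lambda$ for which $p_\lambda$ satisfies (3) form an open interval containing $[\mu,L]$. Its right endpoint $\Lambda$ is finite, since $p_\lambda(-\rho)$ is affine and strictly decreasing in $\lambda$. As $p_\Lambda(0)\le p_\mu(0)<\rho^2$, we have
$$p_\Lambda(z)=(z\pm\rho)(z-c),\qquad|c|\le\rho .$$
Now $F_\lambda$ is affine in $\lambda$, $F_\mu=(1-\operatorname{Re}z)|p_\mu|^2>0$, and $\mu<L<\Lambda$. It therefore suffices to prove $F_\Lambda\ge0$.

**Notation.** Write $z=X+iY$ and set
$$\gamma=1-\rho,\qquad\tau=2(\rho-X)\in[0,4\rho],\qquad a=\frac b\rho,\qquad\sigma=\rho^2-a,\qquad e=\frac{p_\mu(\rho)}\rho .$$
Then $e>0$, and $\sigma>0$ because $\rho^3>b$. With $t=\mu/\Lambda\in(0,1)$,
$$p_\mu(z)=(z-\rho)(z-a)+ez=(1-t)(z-1)(z-\beta)+t\,p_\Lambda(z).\tag{10}$$
Let $V=(1-\bar z)(z-c)=(1+c)X-\rho^2-c+i(1-c)Y$. Expanding with $X^2+Y^2=\rho^2$ gives
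$$\begin{aligned}
\operatorname{Im}[V(\bar z-a)]&=Y\big[(1-c)\sigma+c(\gamma^2+\tau)\big],\\
\operatorname{Re}[V(\rho+\bar z)]&=(\rho+X)\big[\gamma(\rho-c)-c\tau\big],\\
2\operatorname{Re}[V(\bar z-a)]&=2\gamma(\rho-c)(\rho-a)+(\rho^2+ac+a+c-4c\rho)\tau+c\tau^2,\\
2\operatorname{Re}[V(\rho-\bar z)]&=-\tau\big[c(\gamma^2+\tau)+(1-c)\rho(1+\rho)\big].
\end{aligned}$$

**Case 1: $p_\Lambda=(z+\rho)(z-c)$.** We have $(z+\rho)\overline{p_\mu}=-2i\rho Y(\bar z-a)+e\rho(\rho+\bar z)$ and $2Y^2=\tau(\rho+X)$. The first two identities yield
$$F_\Lambda=\rho(\rho+X)\,(c\tau^2+B\tau+eD),$$
where
$$B=(1-c)\sigma+c\gamma^2-ce,\qquad D=\gamma(\rho-c)\ge0 .$$
Since $p_{1/M}(-\rho)=\rho(\rho+\beta-N/M)>0$, we have $\Lambda>1/M$. Then $-\rho c=\beta(1-\Lambda M)$ shows that $c\ge0$.

Evaluating (10) at $0$ and at $\rho$ gives
$$\rho a=(1-t)\beta-t\rho c,\qquad \rho e=(1-t)\gamma(\beta-\rho)+2t\rho(\rho-c).\tag{11}$$
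We claim that $(1-t)(\beta-\rho)\le\rho\gamma$. For $t\ge\gamma$ this follows from $\beta\le1$. For $t<\gamma$, the first identity in (11) gives
$$(1-t)(\beta-\rho)=\rho\big(a-1+t(1+c)\big)\le\rho\big(\rho^2-1+\gamma(1+\rho)\big)=0 .$$
Consequently $e\le\gamma^2+2t(\rho-c)$.

Next, $2c\le1+c^2\le1+\rho c$. Using (11) and $\beta\le1$ again,
$$2ct\le t(1+\rho c)\le1-\rho a=1-\rho^3+\rho\sigma\le3\gamma+\sigma .$$
Hence $ce\le c\gamma^2+(3\gamma+\sigma)(\rho-c)$, which implies $B\ge-3D$. Clearly also $B\ge-ce$.

If $B\ge0$, all coefficients of the quadratic are nonnegative. If $B<0$, then $c>0$ and $B^2\le3ceD$, so its discriminant is nonpositive. In both cases $F_\Lambda\ge0$.

**Case 2: $p_\Lambda=(z-\rho)(z-c)$.** Now $(z-\rho)\overline{p_\mu}=\rho\tau(\bar z-a)+e\rho(\rho-\bar z)$. The last two identities give $F_\Lambda=\frac12\rho\tau\,G(\tau)$, where $G(\tau)=c\tau^2+G_1\tau+G_0$ and
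$$G_1=\rho^2+ac+a+c-4c\rho-ce,\qquad G_0=2\gamma(\rho-c)(\rho-a)-e\big[c\gamma^2+(1-c)\rho(1+\rho)\big].$$
From (10),
$$\rho(a-c)=(1-t)(\beta-\rho c),\qquad\rho e=(1-t)\gamma(\beta-\rho).$$
Thus $\beta>\rho$ and $a>c$. Since $(\beta-\rho)/(\beta-\rho c)$ increases with $\beta$,
$$e=\gamma(a-c)\frac{\beta-\rho}{\beta-\rho c}\le\gamma^2\frac{a-c}{1-\rho c}.$$
The bracket in $G_0$ is at most $2\rho(1-\rho c)$, because the difference is $\gamma(\rho+c(2\rho-1))\ge0$. Together with $\rho-a\ge\rho\gamma$, this gives
$$G_0\ge2\rho\gamma^2(\rho-c)-2\rho\gamma^2(a-c)\ge0 .$$

If $c\ge0$, then $e\le\gamma^2$ and $G_1\ge(\rho-c)^2+2c\gamma-c\gamma^2\ge0$. So $G\ge0$ for $\tau\ge0$.

If $c<0$, then $G$ is concave. At $z=-\rho$ we have $F_\Lambda=(1+\rho)p_\Lambda(-\rho)p_\mu(-\rho)\ge0$, so $G(4\rho)\ge0$. Hence $G\ge0$ on $[0,4\rho]$. ∎

## C Proofs for Section 5

### C.1 The extremal problem

> **Lemma 9.** Every sequence feasible in (6) satisfies $\sum\ell^2a_\ell\le2/\pi^2$, and $0.19\le\Gamma\le0.192$. There is a positive measure $\sigma$ on $[0,\frac12]$ of mass $\Gamma$ such that
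> $$\Psi(\xi):=\int\frac{1-\cos2\pi\xi x}{W(1+x)}\,d\sigma(x)\ \ge\ \xi-C\operatorname{dist}(\xi,\mathbb Z)\qquad(\xi\ge0),\tag{12}$$
> where $C$ is an absolute constant.

Here and below, such integrands are extended continuously to $x=0$.

*Proof.* Dividing the constraint by $(t-1)^2$ and letting $t\to1$ gives the moment bound.

It is enough to impose the constraint for $t=1+x$ with $x\in[0,\frac12]$. Indeed, its left side depends only on $x=\operatorname{dist}(t,\mathbb Z)$, and $W(t)\ge W(1+|t-1|)\ge W(1+x)$.

*Upper bound.* Every integer $\ell\ge1$ satisfies
$$\ell\le\frac{\ell^2}8+\frac78\cdot\frac{1-\cos(\pi\ell/4)}{1-\cos(\pi/4)}.$$
This is trivial for $\ell\ge8$ and is an equality for $\ell=1,7$. For $2\le\ell\le6$, the last fraction is at least $2+\sqrt2$, while $\ell-\ell^2/8\le2$. Summing against $a_\ell$ and using the constraint at $t=9/8$,
$$\Gamma\le\frac1{4\pi^2}+\frac78\cdot\frac{(17/72)^2}{1-\cos(\pi/4)}<0.192 .$$

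*Lower bound.* The single coefficient $a_1=0.19$ is feasible provided that, on $(0,\frac12]$,
$$\log\frac{1+x}{1+x/2}+\log\frac{\sin\pi x}{\pi x}\le\log\frac2{\pi\sqrt{0.38}}=0.0322\ldots$$
The first term is concave, so it lies below its tangent at $1/8$. The second is at most $-\pi^2x^2/6$. Their sum is therefore at most
$$\log\frac{18}{17}-\frac8{153}+\frac3{2\pi^2}\Big(\frac{64}{153}\Big)^2<0.0315 .$$

*The measure.* Let $k_\ell(x)=(1-\cos2\pi\ell x)/W(1+x)$. By the minimax theorem, for each $K$ there are a probability measure $\sigma_K$ on $[0,\frac12]$ and a probability vector $(b_\ell)_{\ell\le K}$ with
$$\min_{\ell\le K}\int\frac{k_\ell}\ell\,d\sigma_K=\max_x\sum_{\ell\le K}b_\ell\frac{k_\ell(x)}\ell=:v>0 .$$
The sequence $a_\ell=b_\ell/(\ell v)$ is feasible, so $1/v\le\Gamma$. Let $\sigma$ be a weak limit point of $\Gamma\sigma_K$. Then $\Psi(\ell)\ge\ell$ for all integers $\ell\ge0$.

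Since $W(1+x)\ge x^2$, we have $|\Psi''|\le4\pi^2\Gamma$. Comparing $\Psi$ with its linear interpolant between consecutive integers gives (12). ∎

### C.2 Expansion of the symbol

In C.2–C.4 we assume the hypotheses of Theorem 6(a). Rescale so that $L=1$, and put
$$\varepsilon=\kappa^{-1/8},\qquad\alpha=\frac{2\pi\delta}{3\omega_0},\qquad r_0=\frac\delta3+\frac{h\omega_0^2}3(2+\Gamma\alpha).$$
Then $\mu=\varepsilon^8$, $\delta\asymp\varepsilon^4$, $\omega_0\asymp\varepsilon^3$ and $\alpha\asymp\varepsilon$. We must show that $-\log\rho_\star=r_0+O(\varepsilon^8)$.

In each of C.3 and C.4 we choose a large constant $A$, then a large constant $D$, and finally take $\varepsilon$ small. The positive constants $c,C$ and those in $O(\cdot)$ do not depend on $A$ or $D$. We often use $(t-1)^2\le W(t)$.

> **Lemma 10.** Let $\rho=e^{-r}$ with $|r-\delta/3|\le h\omega_0^2$, and let $F=\operatorname{Re}[(1-\bar z)J]$. For small $\varepsilon$, the roots of $p_\mu$ lie in $|z|<\rho$, and for $0\le\omega\le\pi$,
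> $$|J|\le C(\omega^2+\varepsilon^8),\qquad F\ge c(\omega^4+\omega_0^4)-C\omega_0^2\omega^2.\tag{13}$$
> If $\omega=t\omega_0$ with $t$ in a fixed compact subset of $(0,\infty)$, then $\operatorname{Re}J<0$ and
> $$\psi=\frac\alpha{2\pi t}+O(\varepsilon^3),\qquad\Phi:=\frac F{-\operatorname{Re}J}=\delta-3r+h\omega_0^2\big(2+W(t)\big)+O(\varepsilon^8).\tag{14}$$

*Proof.* Let $P_0,P_1$ be the value and derivative of $p_\mu$ at $\rho$, and let $Q_0,Q_1$ be those of $p_L$. Then
$$P_0=\mu N-\tfrac29\delta^2+O(\varepsilon^{10}),\qquad P_1=\delta-2r+O(\varepsilon^8),$$
$$Q_0=N+O(\varepsilon^4),\qquad Q_1=M+N+O(\varepsilon^4).$$
We have $P_0>0$, $p_\mu(-\rho)>0$ and $p_\mu(0)\le1-\delta<\rho^2$, so (3) holds. Also $|p_\mu(z)|\le P_0+|P_1|\omega+\omega^2$, which gives the bound on $J$.

Let $\tau=2\rho(1-\cos\omega)\asymp\omega^2$. Since $(z-\rho)^2=-\tau z$, we can write $p_\mu=P+\tilde P(z-\rho)$ and $p_L=Q+\tilde Q(z-\rho)$ with
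$$P=P_0-\rho\tau,\qquad\tilde P=P_1-\tau,\qquad Q=Q_0-\rho\tau,\qquad\tilde Q=Q_1-\tau .$$
Therefore
$$\operatorname{Re}J=PQ+\rho\tau\tilde P\tilde Q-\tfrac\tau2(P\tilde Q+\tilde PQ),\qquad\operatorname{Im}J=(P\tilde Q-\tilde PQ)\,\rho\sin\omega,$$
$$F=\big(1-\rho+\tfrac\tau2\big)\operatorname{Re}J+\big(\rho\tau-\tfrac{\tau^2}4\big)(\tilde PQ-P\tilde Q).$$
Thus $F=F_0+F_1\tau+F_2\tau^2+F_3\tau^3$ is a cubic in $\tau$, with
$$F_0=(1-\rho)P_0Q_0=Nh\omega_0^4+O(\varepsilon^{14}),\qquad F_1=-rN+NP_1+O(\varepsilon^8)=N(\delta-3r)+O(\varepsilon^8).$$
The coefficients are polynomials in $(\rho,P_0,P_1,Q_0,Q_1)$, and this vector is within $O(\varepsilon^4)$ of $(1,0,0,N,M+N)$. Evaluating at the latter point gives
$$F_2=Nh+O(\varepsilon^4),\qquad F_3=\tfrac12(1-M)+O(\varepsilon^4).$$
The affine function $Nh+\frac12(1-M)\tau$ is positive at $\tau=0$, and equals $2-M-N/2>0$ at $\tau=4$. So $F_2+F_3\tau\ge c$ on $[0,4]$. Since $|F_1|\le C\omega_0^2$, (13) follows.

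For $\omega=t\omega_0$ we have $\tau=\omega^2(1+O(\varepsilon^4))$, and the formulas above give
$$\operatorname{Re}J=-N\omega^2\big(1+O(\varepsilon^2)\big),\qquad\operatorname{Im}J=-\tfrac13N\delta\omega\big(1+O(\varepsilon^2)\big),$$
$$F=N\big[h\omega_0^4+(\delta-3r)\omega^2+h\omega^4\big]+O(\varepsilon^{14}).$$
The last bracket is $O(\varepsilon^{12})$. Division yields (14), because $t^2+t^{-2}=2+W(t)$. ∎

### C.3 Upper bound on $\rho_\star$

Let $r=r_0-D\varepsilon^8$ and $\rho=e^{-r}$. Take a feasible sequence in (6) with value at least $\Gamma-\varepsilon$, and delete its terms with $\ell>1/\varepsilon$. The result is still feasible, and by the moment bound its value is at least $\Gamma-2\varepsilon$. Define
$$K_\ell=\Big\lfloor\frac{2\pi\ell-\alpha/(2\pi)}{\omega_0}\Big\rfloor,\qquad w_{K_\ell}=(1-A\varepsilon)\,h\omega_0^2\,a_\ell\,\rho^{-K_\ell},$$
$$\Pi(z)=1-\frac{\rho^2}z+\sum_\ell w_{K_\ell}\big(\rho^{2K_\ell}-z^{K_\ell}\big).$$
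For $\ell\le1/\varepsilon$ we have $rK_\ell=\alpha\ell+O(\varepsilon^2\ell)=O(1)$, so $\sum_\ell w_{K_\ell}=O(\omega_0^2)$. Since $1-\rho^2\asymp\varepsilon^4$,
$$w_\infty:=1-\rho^2-\sum_\ell w_{K_\ell}(1-\rho^{2K_\ell})>0 .$$
With this $w_\infty$ and $w_{-1}=\rho^2$, the function $\Pi$ is a $\rho$-multiplier. By symmetry, it remains to check $\operatorname{Re}(\Pi J)>0$ for $\omega=t\omega_0\in[0,\pi]$.

**Frequencies far from $\omega_0$.** By (13),
$$\operatorname{Re}(\Pi J)\ge\omega_0^4\big[c(t^4+1)-Ct^2-C\varepsilon^2\big].$$
This is positive outside a fixed interval $[1/B,B]$, where $B$ does not depend on $A$ or $D$.

**Frequencies with $t\in[1/B,B]$.** Here $J=(\operatorname{Re}J)(1+i\psi)$ and $1+i\psi=e^{i\psi}+O(\varepsilon^2)$. Hence
$$\frac{\operatorname{Re}(\Pi J)}{-\operatorname{Re}J}=\Phi+(1-A\varepsilon)h\omega_0^2\sum_\ell a_\ell\big[\cos(K_\ell\omega+\psi)-\rho^{K_\ell}\big]+O(\varepsilon^8).\tag{15}$$
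By (14) and the choice of $K_\ell$,
$$K_\ell\omega+\psi=2\pi\ell t-\frac\alpha{2\pi}\Big(t-\frac1t\Big)+O(\varepsilon^3),$$
uniformly in $\ell$. Since $|\sin2\pi\ell t|\le2\pi\ell\sqrt{W(t)}$, Taylor's formula gives
$$\big|\cos(K_\ell\omega+\psi)-\cos2\pi\ell t\big|\le C\ell\big(\varepsilon W(t)+\varepsilon^2\big).$$
Feasibility in (6) now implies, for some constant $C_2$,
$$\sum_\ell a_\ell\big[1-\cos(K_\ell\omega+\psi)\big]\le(1+C_2\varepsilon)W(t)+C\varepsilon^2 .$$
From $1-e^{-x}\ge x-x^2/2$ and the moment bound,
$$\sum_\ell a_\ell(1-\rho^{K_\ell})\ge\alpha\Gamma-C\varepsilon^2 .$$
Take $A\ge\max(C_2,1)$. After inserting (14) and these two estimates into (15), the total coefficient of $W(t)$ is nonnegative. So (15) is at least
$$\delta-3r+h\omega_0^2(2+\alpha\Gamma)-CA\varepsilon^8=(3D-CA)\varepsilon^8 .$$
This is positive for large $D$. Lemma 1 gives $-\log\rho_\star\ge r_0-D\varepsilon^8$.

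### C.4 Lower bound on $\rho_\star$

Now let $r=r_0+D\varepsilon^8$, $\rho=e^{-r}$ and $\zeta=A^2\varepsilon^4$.

**The distribution of frequencies.** Let $\sigma'$ be the measure $\sigma$ of Lemma 9 plus an atom of mass $A\alpha\le1$ at $0$.

We use Kolmogorov's formula (Billingsley, 1995, Section 28). For any finite measure $\lambda$, the function $u\mapsto\exp\int(e^{iux}-1-iux)x^{-2}\,d\lambda(x)$ is the characteristic function of a centred random variable. Hence there is a random variable $X$ with
$$\mathbb Ee^{2\pi i\xi X}=e^{\alpha\eta(\xi)},\qquad\eta(\xi)=\int\frac{e^{2\pi i\xi x}-1-2\pi i\xi x}{W(1+x)}\,d\sigma'(x).$$
The exponent satisfies
$$|\eta(\xi)|\le C\xi^2,\qquad-\operatorname{Re}\eta(\xi)=\Psi(\xi)+\tfrac{\pi^2}2A\alpha\xi^2\ge0.\tag{16}$$
Because of the added atom, we can write $X=Y+G$, where $G$ is a centred Gaussian of variance $A\alpha^2/4$, independent of $Y$.

By (16), $|e^{\alpha\eta}-1-\alpha\eta|\le C\alpha^2\xi^4$. For a fixed $\phi\in C_c^\infty(\mathbb R)$, Fourier inversion therefore gives
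$$\mathbb E\phi(X)=\phi(0)+\alpha\int\frac{\phi(x)-\phi(0)-x\phi'(0)}{W(1+x)}\,d\sigma'(x)+O(\alpha^2).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-\frac12,1]$ and equals $1$ on $[-\frac14,\frac34]$. Then
$$\mathbb E\chi(X)=1+O(\varepsilon^2),\qquad\mathbb E\big[\chi(X)W(1+X)\big]=\alpha\Gamma+O(A\varepsilon^2).$$
Let $\nu$ be the law of $t=1+X$, reweighted by $\chi(X)/\mathbb E\chi(X)$. It is supported in $[\frac12,2]$ and is within $O(\varepsilon^2)$ of the law of $1+X$ in total variation. We regard it as a measure on angles through $\omega=t\omega_0$. By (14),
$$\int W\,d\nu=O(\varepsilon),\qquad\int\Phi\,d\nu=-3D\varepsilon^8+O(A\varepsilon^8),\qquad\int|\Phi|\,d\nu=O(\varepsilon^7).\tag{17}$$
The definition of $\Phi$ also gives the exact identity
$$\cos\omega+\psi\sin\omega=(1+\Phi)/\rho.\tag{18}$$

We now verify (4). The case $j=0$ is trivial. Write $\xi=j\omega_0/(2\pi)$ for the lag measured in turns.

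**(i) $j=-1$.** By (18), condition (4) reads $\int\Phi\,d\nu\le-\zeta(1-\rho^2)$. Since $\zeta(1-\rho^2)=O(A^2\varepsilon^8)$, this follows from (17) once $D$ is large in terms of $A$.

**(ii) $j=1$, or $|j|\ge2$ and $|\xi|\le\frac14$.** Let $U_j=\sin j\omega/\sin\omega$. Up to sign, $U_j$ is a sum of $|j|$ cosines with arguments at most $|j|\omega$. Hence $|U_j|\le|j|$ and $|U_j-j|\le|j|^3\omega^2/2$.

By (18), $\psi\sin\omega=r+1-\cos\omega+O(|\Phi|+\varepsilon^8)$. Also $R_j\ge1-(1-2\zeta)rj$. With (17), these give
$$R_j-\varphi_j\ge\int\big[1-\cos j\omega+(1-\cos\omega)U_j+r(U_j-j)\big]\,d\nu-C\varepsilon^7|j| .$$
Since $r|j|=O(\varepsilon)$, the terms $r(U_j-j)$ and $\varepsilon^7|j|$ are $O(\varepsilon j^2\omega_0^2)$.

For $j=1$, what remains is $2\int(1-\cos\omega)\,d\nu\ge c\omega_0^2$, and (4) follows.

For $|j|\ge2$, we use $|\cos j\omega-\cos j\omega_0|\le\frac12j^2\omega_0^2|t^2-1|$ and $\int|t^2-1|\,d\nu=O(\sqrt\varepsilon)$. We also use $1-\cos x\ge4x^2/\pi^2$ for $|x|\le\pi/2$, and $(1-\cos\omega)|U_j|\le j^2\omega^2/4$. Together these give
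$$R_j-\varphi_j\ge\Big(\frac4{\pi^2}-\frac14-O(\sqrt\varepsilon)\Big)j^2\omega_0^2>0 .$$

**(iii) $\xi\le-\frac14$.** Here $R_j\ge1+(1-2\zeta)r|j|\ge1+c\varepsilon$, while $\varphi_j\le\int\sqrt{1+\psi^2}\,d\nu\le1+C\varepsilon^2$.

**(iv) $\frac14\le\xi\le1/\alpha$.** Put $x=\alpha\xi$. Then $c\varepsilon\le x\le1$ and $rj=x(1+O(\varepsilon^2))$. Let $\Theta=2\pi\xi t+\alpha/(2\pi)$. By (14) and Taylor's formula,
$$\begin{aligned}\cos j\omega-\psi\sin j\omega&\le\cos\Theta+C\varepsilon|t-1|\,|\sin\Theta|+C\varepsilon^2\\&\le\cos\Theta+\varepsilon(1-\cos\Theta)+C\varepsilon W(t)+C\varepsilon^2,\end{aligned}$$
where the second step uses $\sin^2\Theta\le2(1-\cos\Theta)$. Integrate, and replace $\nu$ by the law of $t=1+X$ in the cosine terms:
$$\varphi_j\le\varepsilon+(1-\varepsilon)\,\mathbb E\cos\Theta+C\varepsilon^2.\tag{19}$$

The characteristic function of $X$ gives $\mathbb E\cos\Theta=e^{\alpha\operatorname{Re}\eta(\xi)}\cos2\pi\Delta$, where
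$$\Delta=\operatorname{dist}\Big(\xi+\frac\alpha{4\pi^2}+\frac{\alpha\operatorname{Im}\eta(\xi)}{2\pi},\ \mathbb Z\Big).$$
Since $\xi\ge\frac14$, (16) implies $\operatorname{dist}(\xi,\mathbb Z)\le\Delta+C\alpha\xi^2$. Moreover $\cos2\pi\Delta\le e^{-8\Delta^2}$. By (12) and (16),
$$\mathbb E\cos\Theta\le\exp\Big(-x+C\alpha\Delta-8\Delta^2+Cx^2-\tfrac{\pi^2}2Ax^2\Big)\le e^{-x-Ax^2}.$$
The last step holds for large $A$, because $C\alpha\Delta-8\Delta^2\le C^2\alpha^2/32$ and $\alpha\le4x$.

Finally, $R_j\ge e^{-rj}\ge e^{-x}-C\varepsilon^2$. So (19) yields
$$\varphi_j-R_j\le\varepsilon(1-e^{-x})-(1-\varepsilon)e^{-x}(1-e^{-Ax^2})+C\varepsilon^2\le C\varepsilon x-c\min(Ax^2,1).$$
This is negative for large $A$ and small $\varepsilon$, since $\varepsilon x\le\min(Cx^2,\varepsilon)$.

**(v) $x=\alpha\xi\ge1$.** Let $\phi(u)=\chi(u)/(1+u)$, extended by zero. This function is bounded and Lipschitz. By (14), uniformly in $j$,
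$$\varphi_j=\operatorname{Re}\mathbb E\Big[\Big(1+\frac{i\alpha}{2\pi}\phi(X)\Big)e^{2\pi i\xi(1+X)}\Big]+O(\varepsilon^2).$$
Replacing $\phi(X)$ by $\phi(Y)$ changes this by at most $C\alpha\,\mathbb E|G|\le C\sqrt A\,\varepsilon^2$. The Gaussian factor then separates by independence. Since $rj\le2x$, for large $A$ we obtain
$$\varphi_j\le2e^{-\pi^2Ax^2/2}+C\sqrt A\,\varepsilon^2\le\tfrac12e^{-rj}+A\varepsilon^2 .$$
On the other hand, $\zeta\le\frac14$ gives
$$R_j\ge\tfrac12e^{-rj}+\big(\tfrac14e^{-rj}+\zeta e^{rj}\big)\ge\tfrac12e^{-rj}+\sqrt\zeta=\tfrac12e^{-rj}+A\varepsilon^2 .$$

Thus (4) holds for every $j$, and Lemma 2 gives $-\log\rho_\star\le r_0+D\varepsilon^8$. Together with C.3, this proves Theorem 6(a). ∎

### C.5 The remaining claims

**Proof of Theorem 6(b).** Again take $L=1$. Up to $O(\kappa^{-1/2})$ in its coefficients, $p_L$ equals $z^2+(M+N-2)z+1-M$. This polynomial satisfies (3) with $\rho=1$, uniformly on $\mathcal K$. So the roots of $p_L$ stay a fixed distance inside the unit disk. Likewise, $N/M-\beta$ stays a fixed distance below $1$.

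The hypothesis is equivalent to $\theta^2-4N\ge\theta^2/9$. Hence (5) gives
$$\rho_Q=1-\frac{\theta-\sqrt{\theta^2-4N}}{2\sqrt\kappa}+O(1/\kappa),\qquad\text{while}\qquad\sqrt[3]b=1-\frac\theta{3\sqrt\kappa}+O(1/\kappa).$$
We have $\frac12(\theta-\sqrt{\theta^2-4N})\le\theta/3$, with a uniform gap if the hypothesis is strict on $\mathcal K$. Both claims now follow from Theorem 3. ∎

**Proof of Proposition 8.** For $r=r_1-D\varepsilon^8$ with $D$ large, (13) and (14) give $F>0$ on the whole circle. So the lag-one multiplier certifies this exponent.

Conversely, suppose that a multiplier with lags $|j|\le\pi/(2\omega_0)$ certifies some $r\ge r_1+D\varepsilon^8$. By Lemma 1 and Theorem 6(a), $r\le r_1+O(\varepsilon^7)$, so Lemma 10 applies. For large $D$ it gives $-C\varepsilon^7\le\Phi(\omega_0)\le0$.

Steps (i) and (ii) of C.4 therefore apply to the point mass at $\omega_0$, with $\zeta=0$. At $z=\rho e^{i\omega_0}$ they give
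$$\operatorname{Re}\big[(1+i\psi)(1-z^j)\big]=1-\rho^j\varphi_j\ge1-\rho^{2j}\qquad\text{for }|j|\le\frac\pi{2\omega_0}.$$
Summing with the weights of the multiplier yields $\operatorname{Re}[(1+i\psi)\Pi(z)]\ge0$. Since $\operatorname{Re}J<0$ at this point, $\operatorname{Re}(\Pi J)\le0$, which is a contradiction. ∎
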